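\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Yu--Guo--Xia Existence Theorem for Zero-Sum
Semi-Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-Markov games allow a general distribution for the time between
decisions. This paper concerns zero-sum games of this kind with Polish state
and action spaces, an $\omega$-bounded payoff rate, and state-action-dependent
discount factors bounded away from zero. Under regularity, drift and
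continuity-compactness conditions, Yu, Guo and Xia showed that the value
exists, that it is the only $\omega$-bounded solution of the Shapley equation,
and that both players have optimal stationary strategies. We give a short
proof under the same assumptions. No general minimax theorem or minimax
selection theorem is quoted. Instead, one gap function reduces the one-stage
problem to matrix games and to Novikov's theorem on Borel sets with compact
sections. The original theorem also asserts that a stationary pair is optimal
if and only if its payoff solves the Shapley equation. We prove the ``only
if'' part, refute the ``if'' part with a one-state game, and prove a corrected
equivalence.
\end{abstract}
\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor,
Shapley equation, gap function, Borel selection.

\section{Introduction}\label{sec1}

A zero-sum stochastic game describes two opponents whose actions determine
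both a payment and the next state of a system. For finite discounted games,
\citet{Shapley1953} solved a matrix game at each state and obtained the value
as the fixed point of a contraction. When the state and action spaces are
general, the contraction estimate is no harder. The work lies in showing that
the one-stage games have saddle points, that their value is measurable in the
state, and that the saddle points can be chosen measurably.

The relevant literature falls into three groups. The first treats
\emph{discrete-time games on Borel spaces}. Here \citet{Nowak1985a,Nowak1985b}
develops minimax selection theorems, building on the minimax theorem of
\citet{Fan1953} and the selection theorem of \citet{Brown1973}. The second
treats \emph{semi-Markov games} (SMGs) with a constant discount factor.
\citet{Lal1992} consider countably many states and bounded payoffs, and
\citet{Luque2002} considers Borel spaces and $\omega$-bounded payoffs. The
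third allows \emph{variable discount factors}. \citet{Gonzalez2019} do so in
discrete time, and \citet{Feng2026} add stopping decisions on a countable
state space. For SMGs, the existence result is Theorem~1 of \citet*{Yu2021},
which is the subject of this paper.

\citet{Yu2021} handle the one-stage games by quoting Fan's theorem and a
selection theorem of Nowak. They then introduce a second family of
contractions, evaluate strategies by a recursion based on the strong Markov
property, and finish with a verification argument. One could instead pass to a
discrete-time game and quote an existence theorem for it, but that only moves
the work into the reference. The shortest standard way we know to do the
one-stage work is to apply Fan's theorem, and then to apply the Brown--Purves
theorem to the inner and the outer optimization problem of each player.

This paper makes three contributions. (1) We replace that whole step by a
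short argument about the one inequality $F(x,a,\lambda)\le F(x,\mu,b)$, where
$F$ is the one-stage payoff, $a,b$ are pure actions and $\mu,\lambda$ are
mixed actions. The difference of its two sides is lower semi-continuous in
$(\mu,\lambda)$, which gives saddle points. It is upper semi-continuous in
$(a,b)$, which makes the set of saddle points Borel. One selection then serves
both players, and measurability of the value follows from it. (2) We dispense
with the second family of contractions and with the recursion, since one
telescoping identity covers all history-dependent strategies. (3) We show that
the ``if'' direction of Theorem~1(b) of \citet{Yu2021} is false as stated and
supply the missing condition. Every other assertion of that theorem is proved
under its original assumptions.

The individual devices are classical. The contraction is Shapley's, and the
drift estimates in Lemmas~\ref{lem1} and~\ref{lem3} also appear in
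\citet{Yu2021}; they are proved here. The gap function is that of
\citet{Nikaido1955}. Passing from matrix games to infinite games by
compactness is a familiar method; see \citet{Fan1953} and the review by
\citet{Frenk2002}. Applying a section theorem to level sets is the idea behind
the theorem of \citet{Brown1973}. Selecting both players' actions together is
usual in nonzero-sum games with continuous payoffs \citep{Mertens2003}, and
\citeauthor{NowakRFP} obtains measurable solutions of zero-sum games from a
random fixed point theorem. The telescoping identity is known in Markov
control through discrepancy functions \citep{HLL1996} and as the performance
difference lemma \citep{Kakade2002}. What we offer is the way these devices
are combined in Lemma~\ref{lem2}, and the shorter proof that results.

Section~\ref{sec2} recalls the model. Section~\ref{sec3} contains the
assumptions and the entire proof. Section~\ref{sec4} gives the counterexample
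and explains why the two quoted theorems are the natural inputs.
Section~\ref{sec5} concludes.

\section{Two-Person Zero-Sum Semi-Markov Game Model}\label{sec2}

\noindent Notation: For a Polish space $E$, let $\PP(E)$ be the Polish space
of Borel probability measures on $E$ with the weak topology. A measure written
in place of an argument means integration over that argument, as in
$F(x,a,\lambda)=\int F(x,a,b)\lambda(db)$. The section of a set $S$ at $x$ is
written $S_x$.

\medskip
The model of \citet{Yu2021} has the following data.

\noindent$\bullet$ Polish spaces $X$, $A$ and $B$ of states, actions of the
maximizer P1, and actions of the minimizer P2.

\noindent$\bullet$ Nonempty sets $A(x)\subset A$ and $B(x)\subset B$ of
admissible actions, such that
$K:=\{(x,a,b): x\in X,\ a\in A(x),\ b\in B(x)\}$ is Borel. We write
$k=(x,a,b)$ for a point of $K$.

\noindent$\bullet$ A Borel stochastic kernel $Q(dt,dy|k)$ from $K$ to
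$(0,\infty)\times X$, giving the law of the sojourn time and the next state.
Put $Q(t,C|k):=Q((0,t]\times C|k)$ and $H(t|k):=Q(t,X|k)$.

\noindent$\bullet$ A Borel discount factor $\alpha:K\to(0,\infty)$ and a Borel
payoff rate $r:K\to\mathbb{R}$.

\begin{definition}
A strategy $\pi^1\in\Pi_1$ of P1 is a sequence of Borel stochastic kernels
$\pi^1_n(\cdot|h_n)$ concentrated on $A(x_n)$, where
$h_n=(t_0,x_0,a_0,b_0,\dots,t_n,x_n)$ is the history. It is stationary if
$\pi^1_n(\cdot|h_n)=f(x_n)$ for all $n$ and one Borel map $f:X\to\PP(A)$; we
then write $f\in\Phi_1$. The classes $\Pi_2$ and $\Phi_2$ of P2 are analogous.
\end{definition}

Given $x$, $\pi^1$ and $\pi^2$, the Ionescu Tulcea theorem provides a law
$\PP_x^{\pi^1,\pi^2}$, Borel in $x$, for the decision epochs $T_n$ and the
triples $Z_n=(X_n,A_n,B_n)$. Under this law $T_0=0$ and $X_0=x$. Given $h_n$,
the pair $(A_n,B_n)$ has law $\pi^1_n(\cdot|h_n)\otimes\pi^2_n(\cdot|h_n)$.
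Given $(h_n,A_n,B_n)$, the pair $(T_{n+1}-T_n,X_{n+1})$ has law
$Q(\cdot,\cdot|Z_n)$. Set $Z(t):=Z_n$ for $T_n\le t<T_{n+1}$. Under the
assumptions below, $T_n\to\infty$ almost surely (Remark~\ref{re1}).

\begin{definition}
The expected discounted payoff is
\begin{equation}\label{eq:V}
V(x,\pi^1,\pi^2):=\E_x^{\pi^1,\pi^2}\int_0^\infty
e^{-\int_0^t\alpha(Z(s))ds}\,r(Z(t))\,dt .
\end{equation}
\end{definition}

\begin{definition}
Let $L(x):=\sup_{\pi^1}\inf_{\pi^2}V(x,\pi^1,\pi^2)$ and
$U(x):=\inf_{\pi^2}\sup_{\pi^1}V(x,\pi^1,\pi^2)$, so that $L\le U$. If $L=U$,
this function is the value $V^*$. A pair $(\pi^1_*,\pi^2_*)$ is then optimal
if
\[
\inf_{\pi^2\in\Pi_2}V(x,\pi^1_*,\pi^2)=V^*(x)
=\sup_{\pi^1\in\Pi_1}V(x,\pi^1,\pi^2_*),\qquad \forall x\in X.
\]
\end{definition}

\section{Optimality Analysis}\label{sec3}

The four assumptions below are those of \citet{Yu2021}, with the same
numbering.

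\begin{assumption}\label{ass1}
For some $\theta,\delta>0$, we have $H(\theta|k)\le1-\delta$ on $K$.
\end{assumption}

\begin{assumption}\label{ass2}
(a) For some $\alpha_0>0$, we have $\alpha\ge\alpha_0$ on $K$. (b) For some
$M\ge0$ and some Borel $\omega:X\to[1,\infty)$, we have
$|r(k)|\le M\omega(x)$ on $K$.
\end{assumption}

Let $B_\omega(X)$ be the Banach space of Borel functions $u$ with
$\|u\|_\omega:=\sup_x|u(x)|/\omega(x)<\infty$.

\begin{remark}\label{re1}
Splitting the integral at $\theta$ gives
\[
\int e^{-\alpha(k)t}H(dt|k)\le\int e^{-\alpha_0t}H(dt|k)
\le\gamma_0:=1-\delta+\delta e^{-\alpha_0\theta}<1 .
\]
Successive conditioning yields
$\E_x^{\pi^1,\pi^2}e^{-\alpha_0T_n}\le\gamma_0^n$, so $T_n\to\infty$ almost
surely. From now on, $\gamma\in(0,1)$ is any constant that bounds the leftmost
integral on $K$, for instance $\gamma_0$.
\end{remark}

Write $Q_tu(k):=\int_Xu(y)Q(t,dy|k)$, so that $Q_t1(k)=H(t|k)$.

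\begin{assumption}\label{ass3}
For some $\eta$ with $0<\rho:=\eta\gamma<1$, we have
$Q_t\omega(k)\le\eta\,\omega(x)H(t|k)$ for all $t\ge0$ and $k\in K$.
\end{assumption}

\begin{assumption}\label{ass4}
(a) All the sets $A(x)$ and $B(x)$ are compact.
(b) The function $r$ is upper semi-continuous (u.s.c.) in $a$ and lower
semi-continuous (l.s.c.) in $b$, the other variables being fixed.
(c) For $t\ge0$ and $u\in B_\omega(X)$, the function $Q_tu$ is separately
continuous in $a$ and in $b$.
(d) For $t\ge0$, the function $H(t|\cdot)$ is continuous on $K$.
(e) So is $\alpha$.
\end{assumption}

For $u\in B_\omega(X)$, define the discounted kernel, the one-stage payoff and
the Shapley operator by
\begin{align*}
qu(k)&:=\int e^{-\alpha(k)s}u(y)\,Q(ds,dy|k),\\
G(u,k)&:=r(k)\int_0^\infty e^{-\alpha(k)t}\big(1-H(t|k)\big)dt+qu(k),\\
Tu(x)&:=\sup_{\mu\in\PP(A(x))}\ \inf_{\lambda\in\PP(B(x))}G(u,x,\mu,\lambda).
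\end{align*}

We use the following basic properties of $\PP(E)$
\citep[Chapter~7]{Bertsekas1978}. If $\varphi$ is bounded and Borel, then
$(y,\mu)\mapsto\varphi(y,\mu)$ is Borel. If $C\subset E$ is compact, then
$\PP(C)$ is compact in $\PP(E)$, and $\mu\mapsto\int\varphi\,d\mu$ is u.s.c.\
on $\PP(C)$ for each bounded u.s.c.\ $\varphi$ on $C$. Apart from basic
measure theory and Banach's fixed point theorem, we quote only two results.

\begin{description}
\item[Von Neumann's theorem] \citep{vonNeumann1928}. If $F$ is a real function
on a product $I\times J$ of nonempty finite sets, there are $\mu\in\PP(I)$ and
$\lambda\in\PP(J)$ with $F(a,\lambda)\le F(\mu,b)$ for all $a\in I$ and
$b\in J$.
\item[Novikov's theorem] \citep[a special case of Theorem~18.18]{Kechris1995}.
Let $Y$ and $W$ be Polish, and let $S\subset Y\times W$ be Borel with every
section $S_y$ compact. Then the projection of $S$ to $Y$ is Borel, and there
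is a Borel map $\sigma$ on this projection with $\sigma(y)\in S_y$.
\end{description}

Three lemmas precede the theorem. The first records the regularity of $G$.

\begin{lem}\label{lem1}
Under Assumptions~\ref{ass1}--\ref{ass4}, $q\omega(k)\le\rho\,\omega(x)$ on
$K$. For each $u\in B_\omega(X)$, the function $G(u,k)/\omega(x)$ is bounded,
Borel, u.s.c.\ in $a$ and l.s.c.\ in $b$.
\end{lem}

\begin{proof}
Since $e^{-\alpha s}=\int_s^\infty\alpha e^{-\alpha t}dt$, Tonelli's theorem
gives $qu=\int_0^\infty\alpha e^{-\alpha t}Q_tu\,dt$ for Borel $u\ge0$. Hence
$q\omega\le\eta\,\omega\,q1\le\rho\,\omega$ by Assumption~\ref{ass3}.
Therefore $G(u,\cdot)$ is well defined and Borel,
$|G(u,k)|\le(M/\alpha_0+\rho\|u\|_\omega)\,\omega(x)$, and
\[
G(u,k)=\int_0^\infty e^{-\alpha(k)t}
\Big[r(k)\big(1-Q_t1(k)\big)+\alpha(k)Q_tu(k)\Big]dt .
\]
Fix $x$. For each $t$, the integrand has the form $c_1r+c_2$, where $c_1\ge0$
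and $c_2$ are separately continuous in $a$ and $b$. So it is u.s.c.\ in $a$
and l.s.c.\ in $b$. Its absolute value is at most a constant times
$e^{-\alpha_0t}$, because $\alpha$ is bounded on the compact set $K_x$ and
$|Q_tu|\le\eta\|u\|_\omega\omega(x)$. Fatou's lemma transfers both
semi-continuity properties to the integral.
\end{proof}

The second lemma is the main step. It solves all the one-stage games, for both
players and measurably, without referring to their values.

\begin{lem}\label{lem2}
Let Assumption~\ref{ass4}(a) hold, and let $F:K\to\mathbb{R}$ be bounded,
Borel, u.s.c.\ in $a$ and l.s.c.\ in $b$. Then some
$(f,g)\in\Phi_1\times\Phi_2$ satisfies
\[
F(x,a,g(x))\le F(x,f(x),b),\qquad\forall(x,a,b)\in K .
\]
\end{lem}

\begin{proof}
Put $F=0$ off $K$. The set
$\mathbb{K}:=\{(x,\mu,\lambda):(\mu\otimes\lambda)(K_x)=1\}$ is Borel in
$X\times\PP(A)\times\PP(B)$, and its sections
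$\mathbb{K}_x=\PP(A(x))\times\PP(B(x))$ are compact. Consider the Borel
function
\[
\Delta(x,\mu,\lambda,a,b):=F(x,a,\lambda)-F(x,\mu,b).
\]
On $\mathbb{K}_x\times K_x$, the term $F(x,a,\lambda)$ is l.s.c.\ in $\lambda$
and, by Fatou's lemma, u.s.c.\ in $a$. Likewise $-F(x,\mu,b)$ is l.s.c.\ in
$\mu$ and u.s.c.\ in $b$. For fixed $x$ the two terms share no variable. So
$\Delta$ is l.s.c.\ in the \emph{pair} $(\mu,\lambda)$ and u.s.c.\ in the
\emph{pair} $(a,b)$. Let
\[
S:=\{(x,\mu,\lambda)\in\mathbb{K}:\
\Delta(x,\mu,\lambda,a,b)\le0\text{ for all }(a,b)\in K_x\}.
\]

\emph{Each $S_x$ is compact and nonempty.} It is an intersection of closed
subsets of $\mathbb{K}_x$, one for each $(a,b)\in K_x$. Those belonging to
$(a_1,b_1),\dots,(a_n,b_n)$ have a common point, by von Neumann's theorem for
$F(x,\cdot,\cdot)$ on $\{a_1,\dots,a_n\}\times\{b_1,\dots,b_n\}$. By
compactness, all of them have a common point.

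\emph{The set $S$ is Borel.} For each integer $m\ge1$, the Borel set
\[
\{(x,\mu,\lambda,a,b):\ (x,\mu,\lambda)\in\mathbb{K},\ (x,a,b)\in K,\
\Delta\ge1/m\}
\]
has a compact section at every $(x,\mu,\lambda)$. By Novikov's theorem, its
projection to the coordinates $(x,\mu,\lambda)$ is Borel. The union of these
projections is $\mathbb{K}\setminus S$.

Novikov's theorem, applied now to $S$, gives a Borel map
$x\mapsto(f(x),g(x))\in S_x$ on $X$.
\end{proof}

The third lemma links the one-stage payoff to the criterion \eqref{eq:V}. Let
$D_n:=\exp(-\int_0^{T_n}\alpha(Z(s))ds)$, and abbreviate
$\pi^i_n(\cdot|h_n)$ to $\pi^i_n$.

\begin{lem}\label{lem3}
Under Assumptions~\ref{ass1}--\ref{ass4}, for all
$(\pi^1,\pi^2)\in\Pi_1\times\Pi_2$, the function $V(\cdot,\pi^1,\pi^2)$ is
well defined and belongs to $B_\omega(X)$. Moreover, for all
$u\in B_\omega(X)$ and $x\in X$,
\begin{equation}\label{eq:id}
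V(x,\pi^1,\pi^2)-u(x)=\sum_{n=0}^\infty\E_x^{\pi^1,\pi^2}
\Big[D_n\big(G(u,X_n,\pi^1_n,\pi^2_n)-u(X_n)\big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Write $\E$ for $\E_x^{\pi^1,\pi^2}$. Conditioning on $(h_n,A_n,B_n)$ gives
$\E[D_{n+1}\omega(X_{n+1})]=\E[D_n\,q\omega(Z_n)]$. By Lemma~\ref{lem1} and
induction,
\begin{equation}\label{eq:decay}
\E[D_n\omega(X_n)]\le\rho^n\omega(x).
\end{equation}
On $[T_n,T_{n+1})$, the integrand in \eqref{eq:V} has constant sign, and its
integral is
\[
R_n:=D_n\,r(Z_n)\int_0^{T_{n+1}-T_n}e^{-\alpha(Z_n)t}dt .
\]
By \eqref{eq:decay}, $\E|R_n|\le M\rho^n\omega(x)/\alpha_0$. Thus \eqref{eq:V}
converges absolutely and equals $\sum_n\E R_n$, which is an $\omega$-bounded
Borel function of $x$. Conditioning first on $(h_n,A_n,B_n)$ and then on $h_n$
gives
\[
\E[R_n+D_{n+1}u(X_{n+1})]=\E[D_nG(u,Z_n)]=\E[D_nG(u,X_n,\pi^1_n,\pi^2_n)].
\]
Subtract $\E[D_nu(X_n)]$ and sum over $n$. On the left, the terms containing
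$u$ telescope to $-u(x)$, by \eqref{eq:decay}.
\end{proof}

We can now prove the main result. For $u\in B_\omega(X)$ and
$(f,g)\in\Phi_1\times\Phi_2$, consider the condition
\begin{equation}\label{eq:saddle}
G(u,x,a,g(x))\le u(x)\le G(u,x,f(x),b),\qquad\forall(x,a,b)\in K .
\end{equation}
It says that $Tu=u$ and that $(f(x),g(x))$ is a saddle point of
$G(u,x,\cdot,\cdot)$ for every $x$.

\begin{thm}\label{thm1}
Let Assumptions~\ref{ass1}--\ref{ass4} hold.

(a) The game has a value $V^*$, which is the unique solution of $Tu=u$ in
$B_\omega(X)$, and there is an optimal pair of stationary strategies.

(b) Let $(f,g)\in\Phi_1\times\Phi_2$ and $v:=V(\cdot,f,g)$. Then $Tv=v$ if and
only if $v=V^*$, and this holds whenever $(f,g)$ is optimal. The pair $(f,g)$
is optimal if and only if $(v,f,g)$ satisfies \eqref{eq:saddle}.
\end{thm}

\begin{proof}
Suppose first that a triple $(u,f,g)$ satisfies \eqref{eq:saddle}. Every term
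of the series \eqref{eq:id} is then nonnegative when $\pi^1=f$ and nonpositive
when $\pi^2=g$. Hence
\begin{equation}\label{eq:chain}
U\le\sup_{\pi^1}V(\cdot,\pi^1,g)\le u\le\inf_{\pi^2}V(\cdot,f,\pi^2)
\le L\le U ,
\end{equation}
so $u$ is the value and $(f,g)$ is optimal.

(a) Given $u\in B_\omega(X)$, Lemma~\ref{lem1} lets us apply Lemma~\ref{lem2}
to $F=G(u,\cdot)/\omega$. Integrating the resulting inequality against
$g(x)$, and separately against $f(x)$, gives
\begin{equation}\label{eq:stage}
G(u,x,a,g(x))\le G(u,x,f(x),g(x))\le G(u,x,f(x),b),
\qquad\forall(x,a,b)\in K .
\end{equation}
The middle term therefore equals $Tu(x)$, and so $Tu\in B_\omega(X)$. For
$u,w\in B_\omega(X)$,
\[
|G(u,k)-G(w,k)|=|q(u-w)(k)|\le\rho\|u-w\|_\omega\,\omega(x),
\]
whence $\|Tu-Tw\|_\omega\le\rho\|u-w\|_\omega$. Thus $T$ has a unique fixed
point $u^*$ in $B_\omega(X)$. Let $(f^*,g^*)$ be a pair as in \eqref{eq:stage}
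for $u=u^*$. Then $(u^*,f^*,g^*)$ satisfies \eqref{eq:saddle}, and
\eqref{eq:chain} proves (a).

(b) Since $v\in B_\omega(X)$, the first equivalence follows from (a). If
$(v,f,g)$ satisfies \eqref{eq:saddle}, then $(f,g)$ is optimal by
\eqref{eq:chain}. Conversely, let $(f,g)$ be optimal. Then $V^*\le v\le V^*$,
so $v=V^*$. Fix $(x,a,b)\in K$. Let $\pi^2$ choose $b$ at epoch $0$ if the
initial state is $x$, and follow $g^*$ in every other case. In \eqref{eq:id}
with $u=V^*$ and $\pi^1=f$, all terms with $n\ge1$ are nonpositive. Hence
\[
V^*(x)\le V(x,f,\pi^2)\le G(V^*,x,f(x),b).
\]
Letting P1 choose $a$ once and then follow $f^*$ gives
$V^*(x)\ge G(V^*,x,a,g(x))$ in the same way.
\end{proof}

\section{Examples}\label{sec4}

Theorem~1(b) of \citet{Yu2021} states that the equation $Tv=v$ alone makes
$(f,g)$ optimal. The first example shows that this implication fails, so it
had to be amended in Theorem~\ref{thm1}(b). In both examples the state never
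changes, $\alpha\equiv1$, $H(t|k)=1-e^{-t}$, and $r$ is bounded.
Assumptions~\ref{ass1}--\ref{ass3} then hold with $\omega\equiv1$,
$\theta=\alpha_0=\eta=1$ and $\delta=e^{-1}$, and
Assumption~\ref{ass4}(c)--(e) is immediate. Also
$G(u,k)=\frac12\big(r(k)+u(x)\big)$.

\begin{example}\label{ex1}
Take one state, action sets $\{0,1\}$ for both players, and $r(a,b)=a-b$. Then
$Tu=u/2$, so $V^*=0$. Let $f$ and $g$ both choose action $0$. Their payoff is
$v=0$, which solves the Shapley equation. However, by always choosing action
$1$, P1 obtains $1$ against $g$, and P2 obtains the payoff $-1$ against $f$.
So neither strategy is optimal.
\end{example}

The second example shows that Theorem~\ref{thm1} implies von Neumann's theorem
and the projection part of Novikov's theorem. Any proof of it must therefore
use these facts or prove them again.

\begin{example}\label{ex2}
With one state and finite action sets, \eqref{eq:saddle} gives
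$r(a,g)\le r(f,b)$ for all $a,b$. This is von Neumann's theorem.

Next, let $S\subset X\times A$ be Borel with compact sections. We may take $A$
compact, since every Polish space embeds as a Borel subset of a compact metric
space. Let $A(x)=A$, give P2 a single action, and let $r$ be the indicator of
$S$, which is u.s.c.\ in $a$. The value is the indicator of the projection of
$S$ to $X$. So the assertion $V^*\in B_\omega(X)$ says that this projection is
Borel.
\end{example}

\section{Conclusion}\label{sec5}

Under Assumptions~\ref{ass1}--\ref{ass4}, the existence theorem of
\citet{Yu2021} follows from one Borel set of saddle points, one contraction
and one telescoping identity. The only fact taken from game theory is the
minimax theorem for finite matrices. The same identity gives the correct test
for a stationary pair: its payoff must solve the Shapley equation, and its
mixed actions must be saddle points of the corresponding one-stage games.

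Lemma~\ref{lem2} involves neither sojourn times nor discounting. It may
therefore also shorten existence proofs for finite-horizon and average payoff
games with compact action sets.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Shreve(1978)]{Bertsekas1978}
Bertsekas, D.~P. and Shreve, S.~E. (1978). \emph{Stochastic Optimal Control:
The Discrete Time Case}. Academic Press.

\bibitem[Brown and Purves(1973)]{Brown1973}
Brown, L.~D. and Purves, R. (1973). Measurable selections of extrema.
\emph{Ann. Statist.} 1, 902--912.

\bibitem[Fan(1953)]{Fan1953}
Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39,
42--47.

\bibitem[Feng and Guo(2026)]{Feng2026}
Feng, G. and Guo, X. (2026). Discrete-time zero-sum Markov games with control,
stopping, and state-dependent discounting. arXiv:2611.10396.

\bibitem[Frenk et~al.(2002)]{Frenk2002}
Frenk, J.~B.~G., Kassay, G. and Kolumb\'an, J. (2002). Equivalent results in
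minimax theory. Tinbergen Institute Discussion Paper TI 2002-009/4.

\bibitem[Gonz\'alez-S\'anchez et~al.(2019)]{Gonzalez2019}
Gonz\'alez-S\'anchez, D., Luque-V\'asquez, F. and Minj\'arez-Sosa, J.~A.
(2019). Zero-sum Markov games with random state-actions-dependent discount
factors: existence of optimal strategies. \emph{Dyn. Games Appl.} 9, 103--121.

\bibitem[Hern\'andez-Lerma and Lasserre(1996)]{HLL1996}
Hern\'andez-Lerma, O. and Lasserre, J.~B. (1996). \emph{Discrete-Time Markov
Control Processes: Basic Optimality Criteria}. Springer.

\bibitem[Kakade and Langford(2002)]{Kakade2002}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate
reinforcement learning. \emph{Proc. 19th ICML}, 267--274.

\bibitem[Kechris(1995)]{Kechris1995}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Lal and Sinha(1992)]{Lal1992}
Lal, A.~K. and Sinha, S. (1992). Zero-sum two-person semi-Markov games.
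\emph{J. Appl. Probab.} 29, 56--72.

\bibitem[Luque-V\'asquez(2002)]{Luque2002}
Luque-V\'asquez, F. (2002). Zero-sum semi-Markov games in Borel spaces:
discounted and average payoff. \emph{Bol. Soc. Mat. Mexicana} 8, 227--241.

\bibitem[Mertens and Parthasarathy(2003)]{Mertens2003}
Mertens, J.-F. and Parthasarathy, T. (2003). Equilibria for discounted
stochastic games. In A.~Neyman and S.~Sorin (eds.), \emph{Stochastic Games and
Applications}. Kluwer.

\bibitem[Nikaid\^o and Isoda(1955)]{Nikaido1955}
Nikaid\^o, H. and Isoda, K. (1955). Note on non-cooperative convex games.
\emph{Pacific J. Math.} 5, 807--815.

\bibitem[A.~Nowak(n.d.)]{NowakRFP}
Nowak, A. Random fixed points of multifunctions in games and dynamic
programming. \emph{Ann. Math. Sil.},
\url{https://journals.us.edu.pl/index.php/AMSIL/article/view/14321/11033}.

\bibitem[Nowak(1985a)]{Nowak1985a}
Nowak, A.~S. (1985a). Measurable selection theorems for minimax stochastic
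optimization problems. \emph{SIAM J. Control Optim.} 23, 466--476.

\bibitem[Nowak(1985b)]{Nowak1985b}
Nowak, A.~S. (1985b). Universally measurable strategies in zero-sum stochastic
games. \emph{Ann. Probab.} 13, 269--287.

\bibitem[Shapley(1953)]{Shapley1953}
Shapley, L.~S. (1953). Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39,
1095--1100.

\bibitem[von Neumann(1928)]{vonNeumann1928}
von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele. \emph{Math. Ann.}
100, 295--320.

\bibitem[Yu et~al.(2021)Yu, Guo and Xia]{Yu2021}
Yu, Z., Guo, X. and Xia, L. (2021). Zero-sum semi-Markov games with
state-action-dependent discount factors. arXiv:2103.04084. All statement
numbers and comments in the present paper refer to this version.

\end{thebibliography}

\end{document}
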